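\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PM}{\mathcal{P}_{\mathcal{M}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A short convergence proof for decentralized Douglas-Rachford splitting over compact submanifolds}
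\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $\mathcal{O}(1/K)$ convergence theorem of Deng, Hu and Wang for their decentralized Douglas-Rachford splitting method, DDRS. The proof consists of one recursion for the network error and one descent inequality. It uses a projection estimate in which only the average of the agents has to be near the manifold, so no bounds on individual agents are needed. The only result quoted is the normal inequality for proximally smooth sets. We obtain the theorem with smaller constants and weaker conditions on the step size and the number of communication rounds. Four slips in the printed statement are corrected, and examples show that none of them can be left as printed. The argument also extends to inexact proximal steps.
\end{abstract}

\section{Introduction}

In distributed principal component analysis and subspace learning, a network of agents must agree on a point of a manifold without pooling their data. The model problem is
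\begin{equation}\label{eq:prob}
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\quad \text{s.t.}\quad x_1=\cdots=x_n\in\M,
\end{equation}
where only agent $i$ knows the smooth loss $f_i$, and $\M$ is a compact $C^2$ submanifold of a Euclidean space $\mathbb{E}$ of matrices.

Deng, Hu and Wang \cite{DHW} introduced DDRS, which combines Douglas-Rachford splitting (DRS) with gradient tracking to solve \eqref{eq:prob}. Their main result, \cite[Theorem IV.1]{DHW}, is an $\mathcal{O}(1/K)$ rate with explicit constants.\footnote{Statement numbers and comments refer to the arXiv version of November 2023. The journal version may differ.} Its proof has seven lemmas. Four confine every agent to a tube around $\M$, one expands the change in the Douglas-Rachford envelope, and two derive and sum a pair of coupled error recursions. It also quotes a summation lemma from \cite{Xu}, and results on the proximal map and the envelope from \cite{TP}. How much of this does the theorem need?

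\subsection{Our contributions}
\begin{itemize}
\item \textbf{A proof from two inequalities.} We bound the whole network error by one scalar recursion (Lemma \ref{lem:rec}). It applies whenever the \emph{average} of the agents is near $\M$, and it keeps that average near $\M$ by itself. We then compare consecutive quadratic models through the objective value at one feasible point (Lemma \ref{lem:desc}). This takes one line, and the resulting decrease directly controls both stationarity measures. The theorem follows by telescoping.

\item \textbf{Weaker hypotheses and smaller constants.} The step size restriction $\alpha\le 1/(2(1+2L+\mathcal{C}_1L^2))$ of \cite{DHW}, where $\mathcal{C}_1\ge128$, is relaxed to $\alpha\le1/(49L)$. The factor $\sqrt n$ disappears from the conditions on the communication rounds. The bounds improve by a factor of at least $8$.
\end{itemize}

\subsection{Related works}

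The closest work is \cite{DHW}. The algorithm and the theorem are due to its authors, and we know of no other proof. Gradient tracking methods for \eqref{eq:prob} are studied in \cite{CGHS,DH}, and the Lipschitz continuity of the projection is used to prove consensus in \cite{DH,HZD}. Later methods of EXTRA type \cite{REXTRA,PREXTRA,RFEXTRA} reach the same rate with different iterations. A nonconvex DRS method with a central server and a convex regularizer is analyzed in \cite{FedDR}.

Several of our ingredients are known. Li and Pong \cite{LP} analyzed nonconvex DRS with a merit function, and Themelis and Patrinos \cite{TP} did so with the envelope of \cite{PSB}. Our lower bound on the model is the sandwich inequality \cite[Proposition 3.3(ii)]{TP}. Testing the new model at the old minimizer is also the first step in \cite[Theorem 4.1]{TP} and in \cite{DHW}. We avoid the expansion that follows it there. This gives up the sharp step size range of \cite{TP}, which the theorem on DDRS does not need. Lemma \ref{lem:proj} is a one-sided variant of Federer's argument for the Lipschitz continuity of the projection \cite[Theorem 4.8]{Fed}. Conservation of the tracked average, and adding network errors to a potential, are standard in gradient tracking \cite{Xu,QL,SS}.

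\subsection{Notation}

Bold letters denote stacks $\bx=(x_1,\dots,x_n)\in\mathbb{E}^n$, and $\|\cdot\|$ is the Frobenius norm. We write $f(\bx)=\sum_i f_i(x_i)$. The set of nearest points of $\M$ to $x$ is $\PM(x)$. For a stack $\bx$, let $\hat x=\frac1n\sum_i x_i$ and choose any $\bar x\in\PM(\hat x)$. The stacks of $n$ copies of these points are $\hat\bx$ and $\bar\bx$. The feasible set of \eqref{eq:prob} is $\C=\{(w,\dots,w):w\in\M\}$, and $f^*=\min_\C f$. The map $\bx\mapsto\hat\bx$ is the orthogonal projection onto the stacks with equal blocks. Hence $\bar\bx$ is a nearest point of $\C$ to $\bx$.

\section{Preliminary}

One communication round replaces $\bx$ by $\bW\bx$, whose $i$-th block is $\sum_l W_{il}x_l$.

\begin{assumption}\label{as:W}
The matrix $W$ is symmetric and nonnegative, its rows sum to one, and its second largest singular value $\sigma_2$ is less than one.
\end{assumption}

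For $t$ rounds, put $\rho=\sigma_2^t$. The map $\bW^t$ preserves averages, and for every $\bw$ with equal blocks,
\begin{equation}\label{eq:mix}
\|\bW^t\bx-\hat\bx\|\le\rho\|\bx-\hat\bx\|\le\rho\|\bx-\bw\|.
\end{equation}

\subsection{Proximal smoothness}

As in \cite{DHW}, fix $\gamma>0$ such that $\M$ is $2\gamma$-proximally smooth. This means that each $y$ with $\dist(y,\M)<2\gamma$ has a unique nearest point $p\in\M$. For such $y$ and $p$, the normal inequality (\cite[Theorem 4.8(7)]{Fed}, see also \cite{CSW}) states that
\begin{equation}\label{eq:normal}
\langle y-p,\,w-p\rangle\le\frac{\|y-p\|}{4\gamma}\|w-p\|^2\qquad\text{for all }w\in\M.
\end{equation}

\subsection{Stationary point}

The Riemannian gradient $\grad f_i(w)$ is the orthogonal projection of $\nabla f_i(w)$ onto the tangent space of $\M$ at $w$. Likewise, for $\bw=(w,\dots,w)\in\C$, we let $\grad f(\bw)$ be the projection of $\nabla f(\bw)$ onto the tangent space of $\C$. It consists of $n$ copies of $\frac1n\sum_i\grad f_i(w)$. Stationarity of $\bx$ is measured by $\|\bx-\bar\bx\|^2$ and $\|\grad f(\bar\bx)\|^2$.

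\section{The decentralized Douglas-Rachford splitting method}

Let $\prox_{\alpha f}(\bs)$ be the minimizer of $f(\cdot)+\frac1{2\alpha}\|\cdot-\bs\|^2$. Given $\bs_0,\bz_0\in\M^n$ and $\bd_0=\bx_0-\bs_0$, DDRS \cite[Algorithm 1]{DHW} iterates
\begin{equation}\label{eq:ddrs}
\left\{\begin{aligned}
\bs_{k+1}&=\bs_k+\bz_k-\bx_k,\\
\bx_{k+1}&=\prox_{\alpha f}(\bs_{k+1}),\\
\bd_{k+1}&=\bW^t\bd_k+(\bx_{k+1}-\bs_{k+1})-(\bx_k-\bs_k),\\
\bz_{k+1}&\in\mathcal{P}_{\M^n}(\bW^t\bx_{k+1}+\bd_{k+1}).
\end{aligned}\right.
\end{equation}
The projection acts on each block, and any nearest point may be chosen. We also set $\by_k=2\bx_k-\bs_k$.

Two choices of $\bx_0$ occur in \cite{DHW}. The proofs use the \emph{proximal start} $\bx_0=\prox_{\alpha f}(\bs_0)$, while the algorithm listing has the \emph{plain start} $\bx_0=\bs_0$. We treat both, and put
\[
j=0\ \text{ for the proximal start},\qquad j=1\ \text{ for the plain start}.
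\]

Let $\bg_k=\bs_k-\bx_k$, so that $\by_k=\bx_k-\bg_k$. The optimality condition of the proximal step, the first line of \eqref{eq:ddrs}, and the average of its third line give, respectively,
\begin{equation}\label{eq:id}
\bg_k=\alpha\nabla f(\bx_k)\ \ (k\ge j),\qquad
\bz_k-\bx_{k+1}=\bg_{k+1}-\bg_k\ \ (k\ge0),\qquad
\hat\bd_k=-\hat\bg_k\ \ (k\ge0).
\end{equation}

\section{Convergence analysis}

We use the same constant $L$ as \cite{DHW}.

\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb{E}$, and each $\grad f_i$ is $L$-Lipschitz on $\M$.
\end{assumption}

Since $\M$ is compact and $C^2$, the second property follows from the first after enlarging $L$. Let $\zeta$ be the diameter of $\M$, and let $G=\max_i\max_{w\in\M}\|\nabla f_i(w)\|$. Our conditions on $\alpha>0$, $t$ and the initial point are
\begin{equation}\label{eq:H}
\alpha L\le\frac1{49},\qquad \alpha G\le\frac{\gamma}{48},\qquad
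\rho\le\frac1{12},\qquad \rho\zeta\le\frac\gamma{48},\qquad
\dist(\hat z_0,\M)\le\frac\gamma2 .
\end{equation}
The first condition makes the proximal subproblem strongly convex. We follow three numbers:
\[
e_k=\|\bz_k-\bar\by_k\|+\|\bd_k-\hat\bd_k\|,\qquad
q_k=\|\bz_k-\bx_{k+1}\|=\|\bg_{k+1}-\bg_k\|,\qquad
r_k=\|\bx_k-\bar\by_k\|.
\]
They are the network error, the change of the scaled gradient, and the residual of centralized DRS. The first lemma shows that the network error contracts up to a multiple of $q_k$. The proofs for this section are in Appendix \ref{app:ddrs}.

\begin{lemma}\label{lem:rec}
Under Assumptions \ref{as:W} and \ref{as:f} and conditions \eqref{eq:H}, for all $k\ge0$,
\begin{equation}\label{eq:rec}
e_{k+1}\le4\rho\,e_k+5q_k .
\end{equation}
\end{lemma}

Next define the quadratic model and its value at $\bar\by_k$:
\[
Q_k(\bw)=f(\bx_k)+\langle\nabla f(\bx_k),\bw-\bx_k\rangle+\frac1{2\alpha}\|\bw-\bx_k\|^2,
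\qquad \varphi_k=Q_k(\bar\by_k).
\]
The number $\varphi_k$ is the envelope value written $\varphi^{\rm DR}_\alpha(\bx_k,\bar\by_k)$ in \cite{DHW}.

\begin{lemma}\label{lem:desc}
Under the same hypotheses, $\varphi_k\ge f^*$, and $V_k=2\alpha(\varphi_k-f^*)+3e_k^2$ satisfies
\[
V_{k+1}\le V_k-\tfrac12r_k^2\qquad\text{for all }k\ge j.
\]
\end{lemma}

Summing this inequality gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:W} and \ref{as:f} and conditions \eqref{eq:H} hold, and put
\[
B_j=4\alpha(\varphi_j-f^*)+12\|\bz_j-\bar\by_j\|^2+12\|\bd_j-\hat\bd_j\|^2 .
\]
Then the iterates of DDRS satisfy
\begin{equation}\label{eq:main}
\sum_{k=j}^\infty\|\bx_k-\bar\bx_k\|^2\le B_j,\qquad
\sum_{k=j}^\infty\|\grad f(\bar\bx_k)\|^2\le\frac{2B_j}{\alpha^2}.
\end{equation}
\end{theorem}

This contains the theorem of Deng, Hu and Wang, including its constants.

\begin{corollary}[{\cite[Theorem IV.1]{DHW}}]\label{cor:dhw}
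Let Assumptions \ref{as:W} and \ref{as:f} hold. Put $\delta_2=\gamma/48$, $\delta_3=\zeta+2\delta_2$, and
\[
\mathcal{C}_1=\frac{32}{(1-4\rho)^2}\Big(4\rho+\frac4{(1-\rho)^2}\Big),\qquad
\mathcal{C}_2=\frac{4\|\bz_j-\bar\by_j\|^2}{1-16\rho^2}
+\frac{128\|\bd_j-(\hat\bx_j-\hat\bs_j)\|^2}{(1-4\rho)^2(1-\rho^2)}.
\]
Suppose that $\max_i\|s_{i,0}\|\le\zeta+\delta_2$, $\dist(\hat z_0,\M)\le10\delta_2$, and
\[
0<\alpha\le\min\Big\{\frac1{2(1+2L+\mathcal{C}_1L^2)},\ \frac{\delta_2}{3\|\nabla f(0)\|+2L(\zeta+\delta_2)}\Big\},\qquad
\sigma_2^t\le\min\Big\{\frac1{12\sqrt n},\ \frac{\delta_2}{\delta_3\sqrt n}\Big\}.
\]
Let $R=8\alpha(\mathcal{C}_1\alpha^2L^2+4)(\varphi_j-f^*+\mathcal{C}_2/\alpha^2)+2\mathcal{C}_2$. Then for all $k\ge0$,
\begin{equation}\label{eq:dhw}
\min_{j\le\ell\le j+k}\|\bx_\ell-\bar\bx_\ell\|^2\le\frac{R}{k+1},\qquad
\min_{j\le\ell\le j+k}\|\grad f(\bar\bx_\ell)\|^2\le\frac{9R}{\alpha^2(k+1)}.
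\end{equation}
\end{corollary}

The further hypotheses of \cite{DHW} on $\bd_0$ and $\bx_0$ are not needed. Otherwise, the corollary differs from the printed statement in four places. In each, the printed version is false, as Appendix \ref{app:ex} shows.
\begin{enumerate}
\item The norms in \eqref{eq:dhw} are squared, as they are in the proof and in Definition 1 of \cite{DHW}.
\item The gradient is that of $f$ on $\C$. The notation section of \cite{DHW} stacks the local Riemannian gradients without averaging, and that stack need not vanish even at a minimizer.
\item The condition on $t$ contains $\delta_2/\delta_3$, as used in the proof of \cite[Lemma 7]{DHW}. The printed fraction is inverted.
\item The constants are evaluated at index $0$ for the proximal start, which is the case analyzed in \cite{DHW}. For the plain start they are evaluated at index $1$. Theorem \ref{thm:inex} below also gives a bound for the plain start in terms of the data at index $0$.
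\end{enumerate}

\section{The extension to inexact DRS}

In the inexact method iDDRS of \cite{DHW}, the proximal step in \eqref{eq:ddrs} leaves a residual
\[
\bmu_k=\bx_k-\bs_k+\alpha\nabla f(\bx_k).
\]
We define $\bmu_0$ by the same formula. It is $0$ for the proximal start and $\alpha\nabla f(\bx_0)$ for the plain start. The following result, proved in Appendix \ref{app:inex}, gives the rate of \cite[Theorem V.1]{DHW} under our own conditions and constants.

\begin{theorem}\label{thm:inex}
Let Assumptions \ref{as:W} and \ref{as:f} and conditions \eqref{eq:H} hold. Suppose that $\alpha G+\|\bmu_k\|/\sqrt n\le\gamma/48$ for all $k\ge1$, and that $D=\sum_{k\ge0}\|\bmu_k\|^2$ is finite. Then, with $B=B_0+4000D$,
\[
\sum_{k=0}^\infty\|\bx_k-\bar\bx_k\|^2\le B,\qquad
\sum_{k=0}^\infty\|\grad f(\bar\bx_k)\|^2\le\frac{3B}{\alpha^2}.
\]
\end{theorem}

\section{Conclusion}

The $\mathcal{O}(1/K)$ rate of DDRS follows from one error recursion and one descent inequality, and proximal smoothness is needed only at the average of the agents. The proof shows that $t\ge\log(\max\{12,48\zeta/\gamma\})/\log(1/\sigma_2)$ communication rounds per iteration suffice. It does not cover a single round on an arbitrary connected graph.

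\appendices

\section{A useful lemma}

In the next lemma, the individual points $u_i$ may be arbitrarily far from $\M$.

\begin{lemma}\label{lem:proj}
If $\dist(\hat u,\M)\le2\gamma/3$ and $\bz\in\mathcal{P}_{\M^n}(\bu)$, then $\|\bz-\bar\bu\|\le3\|\bu-\hat\bu\|$.
\end{lemma}

\begin{proof}
Expand $\|u_i-z_i\|^2\le\|u_i-\bar u\|^2$, and apply \eqref{eq:normal} with $y=\hat u$:
\[
\|z_i-\bar u\|^2\le2\langle u_i-\hat u,z_i-\bar u\rangle+2\langle\hat u-\bar u,z_i-\bar u\rangle
\le2\|u_i-\hat u\|\,\|z_i-\bar u\|+\tfrac13\|z_i-\bar u\|^2 .
\]
Thus $\|z_i-\bar u\|\le3\|u_i-\hat u\|$ for every $i$.
\end{proof}

\section{Convergence of DDRS}\label{app:ddrs}

\subsection{Proof of Lemma \ref{lem:rec}}

\begin{proof}
Put $\kappa=\sqrt n\,\gamma$. Since $\bz_k\in\M^n$, \eqref{eq:id} and \eqref{eq:H} give
\begin{equation}\label{eq:g}
\|\bg_{k+1}\|\le\alpha\|\nabla f(\bz_k)\|+\alpha Lq_k\le\frac{\kappa}{48}+\frac{\|\bg_{k+1}\|+\|\bg_k\|}{49}.
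\end{equation}
For the proximal start, comparison with $\bs_0\in\M^n$ similarly gives $\|\bg_0\|\le\kappa/48+\|\bg_0\|/49$. For the plain start, $\bg_0=0$. By induction, $\|\bg_k\|\le\kappa/40$ for all $k$, and so $q_k\le\kappa/20$.

We prove \eqref{eq:rec} by induction, together with
\begin{equation}\label{eq:ind}
\dist(\hat z_k,\M)\le\gamma/2,\qquad \rho e_k\le\kappa/24 .
\end{equation}
At $k=0$, \eqref{eq:ind} follows from \eqref{eq:H} and $e_0\le\sqrt n\,\zeta+\kappa/40$.

Assume \eqref{eq:ind} at $k$. By \eqref{eq:id}, $\by_{k+1}=\bz_k+\bg_k-2\bg_{k+1}$, so
\[
\dist(\hat y_{k+1},\M)\le\gamma/2+3\gamma/40<2\gamma/3 .
\]
Also by \eqref{eq:id}, the stack $\bW^t\bx_{k+1}+\bd_{k+1}$ has average $\hat y_{k+1}$. Lemma \ref{lem:proj} and \eqref{eq:mix} therefore yield
\[
\|\bz_{k+1}-\bar\by_{k+1}\|\le3\rho\|\bx_{k+1}-\bar\by_k\|+3\|\bd_{k+1}-\hat\bd_{k+1}\| .
\]
The triangle inequality, and \eqref{eq:mix} applied to the update of $\bd_k$, give
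\[
\|\bx_{k+1}-\bar\by_k\|\le\|\bz_k-\bar\by_k\|+q_k,\qquad
\|\bd_{k+1}-\hat\bd_{k+1}\|\le\rho\|\bd_k-\hat\bd_k\|+q_k .
\]
Hence $e_{k+1}\le4\rho e_k+(4+3\rho)q_k$, which proves \eqref{eq:rec}. In particular, $e_{k+1}\le\kappa/6+\kappa/4<\kappa/2$. This gives \eqref{eq:ind} at $k+1$, because $\rho\le1/12$ and $\sqrt n\,\dist(\hat z_{k+1},\M)\le\|\hat\bz_{k+1}-\bar\by_{k+1}\|\le e_{k+1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:desc}}

\begin{proof}
Since $\nabla f$ is $L$-Lipschitz and $\alpha L\le1/49$, for all $k$ and $\bw$,
\begin{equation}\label{eq:sand}
\tfrac{48}{49}\|\bw-\bx_k\|^2\le2\alpha\big(Q_k(\bw)-f(\bw)\big)\le\tfrac{50}{49}\|\bw-\bx_k\|^2 .
\end{equation}
In particular, $\varphi_k\ge f(\bar\by_k)\ge f^*$. By \eqref{eq:id}, $2\alpha Q_{k+1}(\bw)$ equals $\|\bw-\by_{k+1}\|^2$ up to a constant. So $\bar\by_{k+1}$ minimizes $Q_{k+1}$ over $\C$. Apply \eqref{eq:sand} twice at $\bw=\bar\by_k$, and use $\|\bx_{k+1}-\bar\by_k\|\le e_k+q_k$:
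\begin{equation}\label{eq:chain}
2\alpha\varphi_{k+1}\le2\alpha Q_{k+1}(\bar\by_k)
\le2\alpha f(\bar\by_k)+\tfrac{50}{49}(e_k+q_k)^2
\le2\alpha\varphi_k-\tfrac{48}{49}r_k^2+\tfrac{50}{49}(e_k+q_k)^2 .
\end{equation}
For $k\ge j$ we have $q_k\le\alpha L\|\bx_{k+1}-\bx_k\|\le(q_k+e_k+r_k)/49$. Thus $q_k\le(e_k+r_k)/48$, and $q_k^2\le(e_k^2+r_k^2)/1152$. Lemma \ref{lem:rec} gives $e_{k+1}\le e_k/3+5q_k$. Using $(a+b)^2\le2a^2+2b^2$, we obtain
\begin{equation}\label{eq:arith}
\tfrac{50}{49}(e_k+q_k)^2+3e_{k+1}^2\le\tfrac{11}4e_k^2+153q_k^2\le3e_k^2+\tfrac17r_k^2 .
\end{equation}
Adding \eqref{eq:chain} and \eqref{eq:arith} gives $V_{k+1}\le V_k-\frac{41}{49}r_k^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Lemma \ref{lem:desc} gives $\sum_{k\ge j}r_k^2\le2V_j\le B_j$. Since $\bar\bx_k$ is a nearest point of $\C$ to $\bx_k$, we have $\|\bx_k-\bar\bx_k\|\le r_k$. This proves the first bound, and also shows that $\|\bar\bx_k-\bar\by_k\|\le2r_k$.

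Since $\bar\by_k$ is a nearest point of $\C$ to $\by_k$, the vector $\by_k-\bar\by_k$ is normal to $\C$ at $\bar\by_k$. So for $k\ge j$, $\alpha\grad f(\bar\by_k)$ is the tangential part of
\begin{equation}\label{eq:tan}
\alpha\nabla f(\bar\by_k)+\by_k-\bar\by_k=(\bx_k-\bar\by_k)+\alpha\big(\nabla f(\bar\by_k)-\nabla f(\bx_k)\big),
\end{equation}
a vector of norm at most $(1+\alpha L)r_k$. As $\grad f$ is $L$-Lipschitz on $\C$,
\[
\alpha\|\grad f(\bar\bx_k)\|\le(1+3\alpha L)r_k\le\tfrac{52}{49}r_k .
\]
Squaring and summing proves the second bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dhw}}

\begin{proof}
We check \eqref{eq:H}. Since $\mathcal{C}_1\ge128$ and $1+128L^2\ge22.5L$, we have $\alpha L\le1/49$. Also $\alpha\le1/2$. Since $s_{1,0}\in\M$, every point of $\M$ has norm at most $2\zeta+\delta_2$. Hence
\[
\alpha G\le\alpha\big(\|\nabla f(0)\|+L(2\zeta+\delta_2)\big)\le\delta_2=\gamma/48 .
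\]
The other three conditions are immediate. Finally, $\hat\bd_j=\hat\bx_j-\hat\bs_j$, so $B_j\le4\alpha(\varphi_j-f^*)+3\mathcal{C}_2\le R/8$. Now \eqref{eq:dhw} follows from \eqref{eq:main}, since a minimum is at most an average.
\end{proof}

\section{Convergence of iDDRS}\label{app:inex}

\begin{proof}[Proof of Theorem \ref{thm:inex}]
Put $m_k=\|\bmu_k\|$. The first identity in \eqref{eq:id} becomes $\bg_k=\alpha\nabla f(\bx_k)-\bmu_k$ for all $k\ge0$, and the other two are unchanged. The final bound in \eqref{eq:g} still holds by the hypothesis on $m_{k+1}$. Thus Lemma \ref{lem:rec} holds with the same proof.

The point $\bar\by_{k+1}$ now minimizes $\alpha Q_{k+1}(\bw)-\langle\bmu_{k+1},\bw\rangle$ over $\C$. So the right side of \eqref{eq:chain} gains the term
\[
2m_{k+1}\|\bar\by_{k+1}-\bar\by_k\|\le2m_{k+1}(r_{k+1}+e_k+q_k)
\le\tfrac14r_{k+1}^2+\tfrac1{49}(e_k+q_k)^2+53m_{k+1}^2 .
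\]
The first inequality in \eqref{eq:arith} remains true with $\frac{51}{49}$ in place of $\frac{50}{49}$. The bound on $q_k$ becomes $48q_k\le e_k+r_k+49(m_k+m_{k+1})$, whence $153q_k^2\le\frac15(e_k^2+r_k^2)+961(m_k^2+m_{k+1}^2)$. Therefore, for all $k\ge0$,
\[
V_{k+1}\le V_k-\tfrac34r_k^2+\tfrac14r_{k+1}^2+961m_k^2+1014m_{k+1}^2 .
\]
Sum over $k<K$ and use $V_K\ge\frac34r_K^2$, which follows from \eqref{eq:sand}. This gives $\sum_{k\le K}r_k^2\le2V_0+3950D\le B$, and hence the first bound. The right side of \eqref{eq:tan} gains the term $\bmu_k$, so $\alpha\|\grad f(\bar\bx_k)\|\le\frac{52}{49}r_k+m_k$. The second bound follows from $2(\frac{52}{49})^2B+2D\le3B$.
\end{proof}

\section{Why the printed statement must be corrected}\label{app:ex}

These examples play no part in the proofs. Let $n=2$, and let $W$ have diagonal entries $(1+\sigma)/2$ and off-diagonal entries $(1-\sigma)/2$, where $\sigma=\sigma_2=1/20$.

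In Examples 1, 2 and 4, $\M$ is a smooth closed plane curve containing the segment $[-1,1]\times\{0\}$. The losses depend only on the first coordinate $u$, and we identify points of the segment with numbers. The parameters $\alpha$ and $t$ are as in Corollary \ref{cor:dhw}, $\bz_0=(0,0)$, and $\tau>0$ is small. The omitted hypotheses of \cite{DHW}, namely $\|\bd_0\|\le4\delta_2$ and $\dist(\hat x_0,\M)\le\gamma/4$, hold in all four examples.

\emph{Example 1 (squares).} Let $f_1=f_2=u^2/2$ and $\bs_0=(\tau,0)$, with either start. At index $0$, both unsquared stationarity measures are positive multiples of $\tau$, whereas $R$ is a multiple of $\tau^2$. So both unsquared bounds fail at $k=0$.

\emph{Example 2 (the gradient).} Let $f_1=u$, $f_2=-u$ and $\bs_0=(\tau,-\tau)$. With either start, for $k\ge j$,
\begin{equation}\label{eq:ex}
\bg_k=(\alpha,-\alpha),\qquad\bd_k=-\rho^{k-j}(\alpha,-\alpha),\qquad\bx_{k+1}=\bz_k,
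\end{equation}
and $\bz_k=\rho\bx_k+\bd_k$ for $k\ge1$. These points stay on the segment, and $\bar x_k=0$ for all $k$. The unaveraged stack of Riemannian gradients therefore always has squared norm $2$.

\emph{Example 3 (the fraction).} Let $\M=\{-1,0,\sigma,1\}\times S^1\subset\mathbb{R}^3$ and $f_1=f_2=0$. Fix $v\in S^1$ and let $\bs_0=\bz_0=((-1,v),(1,v))$, whose average lies on $\M$. The printed conditions allow $t=1$, because $\sigma<1/(12\sqrt2)$ and $\delta_3/(\delta_2\sqrt2)>1$. Then $\bd_k=0$ and $\bx_{k+1}=\bz_k$ for all $k$, while $\bz_k=((0,v),(\sigma,v))$ for all $k\ge1$. Hence $\|\bx_k-\bar\bx_k\|^2\ge\sigma^2/2$ for every $k$.

\emph{Example 4 (the start).} Use Example 2 with the plain start, but evaluate the constants at index $0$. Then $\mathcal{C}_2=0$ and $\varphi_0-f^*=\tau^2/\alpha$, so $R=c\tau^2$ with $c$ independent of $\tau$. By \eqref{eq:ex}, $\bx_\ell=-c_\ell(\alpha,-\alpha)$ for $\ell\ge1$, where $c_1=1$ and $c_{\ell+1}=\rho c_\ell+\rho^{\ell-1}>0$. These iterates do not depend on $\tau$. Fix $k\ge c$. For small $\tau$,
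\[
\min_{0\le\ell\le k}\|\bx_\ell-\bar\bx_\ell\|^2=2\tau^2>\frac{R}{k+1}.
\]

\end{document}
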